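\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The optimal number of inversions for the resolvent of fractional powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many shifted inversions a rational method needs to approximate $(I+h\mathcal L^\alpha)^{-1}$, $0<\alpha<1$, within a tolerance $\eps$ for all self-adjoint operators with spectrum in $[1,+\infty)$. For every $h$ and $\eps$ we locate the minimal number between the ceilings of two explicit quantities that differ by less than $\frac58+\frac3{4\alpha}$. For $\alpha=1/2$ we compute it exactly. We also find, to leading order as $\eps\to0$, the minimal number of shifts that serve all steps $h\ge\eps^\gamma$ at once, for fixed $\gamma\ge0$, and we give a quadrature rule that attains it.
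\end{abstract}

\section{Introduction}

Let $\mathcal L$ be a self-adjoint operator on a Hilbert space, possibly unbounded, with spectrum in $[1,+\infty)$. Each step of an implicit integrator for $U'=-\mathcal L^\alpha U+F$, $0<\alpha<1$, applies the operator $f_h(\mathcal L)$, where
\[
f_h(\lambda)=(1+h\lambda^\alpha)^{-1}
\]
and $h>0$ is proportional to the time step. A rational method with $n$ inversions of shifts of $\mathcal L$ replaces $f_h$ by $p/q$, where $p,q$ belong to the space $\Pi_n$ of complex polynomials of degree at most $n$. By the spectral theorem, the smallest error in the operator norm that can be guaranteed for all such $\mathcal L$, and the cost of a tolerance $\eps$, are
\[
E_n(h)=\inf_{p,q\in\Pi_n}\ \sup_{\lambda\ge1}\Big|f_h(\lambda)-\frac{p(\lambda)}{q(\lambda)}\Big|,\qquad
n(\eps,h)=\min\{n:E_n(h)\le\eps\}.
\]

Denich, Dolce and Novati \cite{DDN} proposed a balanced and truncated Gauss--Laguerre rule for this problem. Their final error estimate, which rests in part on approximations supported by experiments, is
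\begin{equation}\label{GL}
16\sin(\alpha\pi)\exp\Big(-3^{3/4}2^{-1/2}\pi\Big[1+\sqrt{\tfrac{\alpha}{\alpha+1}}\Big]^{-1/2}\sqrt{\alpha n}\Big).
\end{equation}
Its purpose is to select $n$ a priori. Here we carry out this selection rigorously for the best possible rational method.

Our first result (Theorems \ref{T1} and \ref{T2}) gives two quantities $N_\pm(\eps)$, defined by integrals of elementary functions, such that for all $\alpha$, $h$ and $\eps$
\[
\lceil N_-(\eps)\rceil\le n(\eps,h)\le\lceil N_+(\eps)\rceil,\qquad N_+(\eps)-N_-(\eps)<\frac58+\frac3{4\alpha}.
\]
It determines $E_n(h)$ up to a factor $1+O(n^{-1/2})$, uniformly in $h$. In particular
\[
E_n(h)\sim\frac{4^{1+\alpha}\sin(\alpha\pi)}{h}e^{-2\pi\sqrt{\alpha n}}\quad(h\text{ fixed}),\qquad
\sup_{h>0}E_n(h)\sim4\sin(\alpha\pi)e^{-\pi\sqrt{2\alpha n}} .
\]
For fixed $h$ and $\eps\to0$, estimate (\ref{GL}) thus calls for between $1.53$ and $2.63$ times the minimal number of inversions, depending on $\alpha$.

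For $\alpha=1/2$ we close the gap. For every $h$, the number $n(\eps,h)$ is given exactly in terms of a quotient of two integrals (Theorem \ref{T3}). It follows that, in this case, the best bound independent of $h$ is
\begin{equation}\label{product}
\sup_{h>0}E_n(h)=4e^{-\pi\sqrt{n+1/2}}\prod_{j\ge1}\Big(1-e^{-(2j-1)\pi\sqrt{4n+2}}\Big)^{-12},\qquad n\ge0 .
\end{equation}

The shifts of \cite{DDN}, like the optimal ones, depend on $h$, so a change of step requires new factorizations. Our last result (Theorem \ref{T4}) removes this dependence. For fixed $\gamma\ge0$ and $\eps\to0$, the least number of shifts that give the tolerance $\eps$ simultaneously for all $h\ge\eps^\gamma$ is asymptotic to
\[
\frac{1+2\gamma\max\{1,2\alpha\}}{4\pi^2\alpha}\,\ln^2\frac1\eps .
\]

Pad\'e-type approximations of $f_h(\mathcal L)$ are studied in \cite{AN}, and sinc rules for $\mathcal L^{-\alpha}$ in \cite{BP}. The use of the best uniform rational approximation of $f_h$ is due to Harizanov, Lazarov, Margenov and Marinov \cite{HLMM}, who tabulate it. The closest theoretical result is Stahl's theorem \cite{St}: the best error of type $(n,n)$ for $x^\alpha$ on $[0,1]$ is asymptotic to $4^{1+\alpha}\sin(\alpha\pi)e^{-2\pi\sqrt{\alpha n}}$. Substituting that approximant into $f_h$ already gives the exponent $2\pi\sqrt{\alpha n}$ for fixed $h$ (see \cite{HLMM,BRS}), so this exponent is not new. For power singularities it is also reached with preassigned tapered poles \cite{HHT,XXYZ}. Poles independent of the parameters, based on Zolotarev points for a bounded spectrum, are used in \cite{DHS}. What we add are the two-sided bounds at every degree and step, the exact formulas, and the sharp cost of common shifts.

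Section \ref{S2} describes the optimal method. Section \ref{S3} contains the scalar estimates and Section \ref{S4} their consequences for operators. Section \ref{S5} treats $\alpha=1/2$ and Section \ref{S6} treats common shifts.

\section{The optimal rational method}\label{S2}

On $\Omega=\mathbb C\setminus(-\infty,0]$ we have Kato's representation \cite{Ka}
\begin{equation}\label{kato}
f_h(z)=\int_0^\infty\frac{\rho_h(t)}{z+t}\,dt,\qquad
\rho_h(t)=\frac{\sin(\alpha\pi)}{2\pi\,[\cosh(\ln(ht^\alpha))+\cos(\alpha\pi)]}>0,
\end{equation}
and $\int_0^\infty\rho_h(t)\,dt/t=1$. We omit the index $h$ when it is fixed. Let $\omega$ be a monic polynomial with zeros $z_1,\dots,z_d\in\Omega$, and let $P\in\Pi_{d-1}$. Since $(P(z)-P(-t))/(z+t)$ has degree at most $d-2$, the divided difference of $Pf$ is
\begin{equation}\label{dd}
[z_1,\dots,z_d](Pf)=-\int_0^\infty\frac{P(-t)}{\omega(-t)}\rho(t)\,dt .
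\end{equation}

Let $r$ be the best \emph{real} approximation of type $(n,n)$ to $f$ on $[1,+\infty]$. We denote its error by $E$ and put
\[
g=(f-r)/E .
\]
The next lemma follows from standard arguments for Markov functions (cf.\ \cite[Ch.~V]{Br}), which we include.

\begin{lemma}\label{L1}
There are distinct $t_j>0$ and weights $w_j>0$ such that
\begin{equation}\label{form}
r(z)=E+\sum_{j=1}^n\frac{w_j}{z+t_j},\qquad r(0)\le1-E .
\end{equation}
There are points $1=\xi_0<\dots<\xi_{2n+1}=+\infty$ with $g(\xi_j)=(-1)^j$, and $g'\ne0$ between them. Moreover $g>1$ on $(0,1)$, and $g\notin[-1,1]$ on $\Omega\setminus[1,+\infty)$.
\end{lemma}

\begin{proof}
If $p,q\in\Pi_m$ are real and $q\ne0$, then $qf-p$ has at most $2m+1$ zeros in $\Omega$, counted with multiplicity. Otherwise take $d\ge2m+2$ of them, forming a set closed under conjugation. Then $\omega(-t)$ has constant sign, so by (\ref{dd}) the divided difference of $q(qf-p)$ is nonzero, a contradiction.

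Write $r=p/q$ in lowest terms, with $q$ monic and $m=\max\{\deg p,\deg q\}$. Chebyshev's alternation theorem, in the variable $1/\lambda$, gives $n+m+2$ alternation points and hence $n+m+1$ zeros of $g$. Therefore $m=n$, and $g$ has exactly $2n+1$ zeros. We use them as nodes in (\ref{dd}), so that $\omega(-t)<0$ and $Pf$, $Pr$ have the same divided difference.

The choice $P=uq$, $u\in\Pi_{n-1}$, shows that $q$ is orthogonal to $\Pi_{n-1}$ for a positive weight on $(-\infty,0)$. So $q$ has $n$ simple zeros $-t_j<0$. The choice $P=q^2/(z+t_j)^2$ gives $w_j>0$, and $P=q^2$ gives $r(\infty)>0$.

Each $c\in(-1,1)$ is taken by $g$ between any two consecutive alternation points. By the zero count, applied to $r+cE$, these $2n+1$ solutions are simple and there are no others in $\Omega$. Hence $g$ is monotone between alternation points, and the extreme ones are $1$ and $+\infty$. As $g$ is an open map, it omits $[-1,1]$ on $\Omega\setminus[1,+\infty)$. From $r(\infty)>0$ we get $g(\infty)=-1$, so $r(\infty)=E$ and $g(1)=1$. By continuity $g>1$ on $(0,1)$, whence $r(0)\le1-E$.
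\end{proof}

Complex coefficients give no advantage. The proof is a Rayleigh quotient argument in the spirit of Ruttan \cite{Ru}.

\begin{lemma}\label{L2}
$E=E_n(h)$.
\end{lemma}

\begin{proof}
Let $\omega$ now have the zeros $\xi_0,\dots,\xi_{2n}$. For $u,v\in\Pi_n$, with coefficients $u_n,v_n$ of $z^n$, define
\[
a(u,v)=\int_0^\infty\frac{(uv)(-t)}{|\omega(-t)|}\rho(t)\,dt,\qquad
b(u,v)=\sum_{j=0}^{2n}\frac{(uv)(\xi_j)}{|\omega'(\xi_j)|}+u_nv_n .
\]
If $\tilde r$ is of type $(n,n)$, has denominator $v$ and is bounded on $[1,+\infty)$, then (\ref{dd}) gives
\[
a(u,v)=\sum_{j=0}^{2n}\frac{(uv)(\xi_j)\,(f-\tilde r)(\xi_j)}{\omega'(\xi_j)}+u_nv_n\tilde r(\infty).
\]
Taking $u=\bar v$, we see that the error of $\tilde r$ is at least the smallest eigenvalue $\mu$ of the positive definite pencil $(a,b)$. Taking $\tilde r=r$, we get $a(u,q)=E\,b(u,q)$ for all $u$, so $q$ is an eigenvector with eigenvalue $E$.

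A real eigenvector $v$ for $\mu$ has no zero $\zeta>0$, because replacing the factor $z-\zeta$ by $z+\zeta$ would decrease $a(v,v)/b(v,v)$. Thus $b(v,q)\neq0$, which forces $\mu=E$.
\end{proof}

\section{Error estimates in the scalar case}\label{S3}

As in \cite{St}, we study an algebraic transform of the optimal error. We follow it once around the origin, up to the ray $\arg z=2\pi$, where its size is almost known.

\subsection{Continuation across the cut}

From now on $z^\alpha$, $f$ and $g$ are continued from the upper half plane to $0\le\arg z\le2\pi$.

\begin{lemma}\label{L3}
We have $g(z)\notin[-1,1]$ for $0<\arg z\le2\pi$.
\end{lemma}

\begin{proof}
Let $\theta=\arg z$. For $\theta<\pi$ use Lemma \ref{L1}. For $\theta=\pi$, the value $f(z)$ is not real, while $r(z)$ is real or infinite.

Let $\theta>\pi$, $c\in[-1,1]$ and $R=r+cE$. We must show that $f(z)\neq R(z)$, which is clear if $R\equiv0$. Otherwise, by (\ref{form}), the real rational function $1/R-1$ maps the upper half plane into its closure, has no pole in $[0,+\infty)$ and is nonnegative at $0$. Consequently
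\[
\frac1{R(z)}-1=b_0+b_\infty z+\sum_j\frac{b_jz}{z+s_j},\qquad b_0,b_\infty,b_j\ge0,\quad s_j>0 .
\]
Every term lies in the convex cone $\{0\}\cup\{\theta\le\arg w\le2\pi\}$. The number $1/f(z)-1=hz^\alpha$ has argument $\alpha\theta\in(0,\theta)$, so it lies outside this cone.
\end{proof}

\subsection{An identity for the degree}

The substitution $z=\cosh^2(v/2)$, $v=\sigma+i\tau$, maps the half strip $\sigma>0$, $0<\tau<2\pi$ conformally onto the sector $0<\arg z<2\pi$. The lower side corresponds to $[1,+\infty)$, the upper side to $[1,+\infty)e^{2\pi i}$, and the line $\tau=\pi$ to the negative axis. By Lemma \ref{L3}, the conditions
\begin{equation}\label{B}
g=\tfrac12(B+B^{-1}),\qquad|B|>1,
\end{equation}
define a meromorphic function $B$ in the half strip. It has no zeros, and it has $n$ simple poles on $\tau=\pi$. If $\alpha>1/2$ it has one more simple pole $v_*$, which comes from $f$ and is given by
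\[
\cosh(v_*/2)=h^{-1/(2\alpha)}e^{i\pi/(2\alpha)},\qquad \re v_*>0,\quad\pi<\im v_*<2\pi .
\]
We set
\[
\vartheta=\tfrac12\quad\text{if }\alpha\le\tfrac12,\qquad\vartheta=\frac{\im v_*}{\pi}-1\in(0,1)\quad\text{if }\alpha>\tfrac12 .
\]

Assume for the moment that $\alpha\ne1/2$. Then $B$ is continuous up to the boundary, and $B\to-1$ uniformly as $\sigma\to\infty$. Choose $\arg B=0$ at $v=0$. On the lower side $|B|=1$. Just above it, $\im B$ has the sign of $\im g$, that is, of $g'$. By Lemma \ref{L1}, $\arg B$ therefore decreases from $0$ to $-(2n+1)\pi$ along this side.

On the left side $\arg B=0$ for $\tau\le\pi$. For $\tau>\pi$, $\im g$ has the sign of $-\sin(2\alpha\pi)$. There $\arg B\in[-\pi,0]$ if $\alpha<1/2$, and $\arg B\in[0,\pi]$ if $\alpha>1/2$.

As in Littlewood's lemma, cut the half strip vertically from each pole $v_p$ to the upper side, and take the real part of $\oint\log B\,dv=0$. With
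\[
J=\int_0^\infty\ln|B(\sigma+2\pi i)|\,d\sigma ,
\]
the side at infinity, the upper side, the left side and the cuts give, in this order,
\[
2\pi^2(2n+1)-J+\int_\pi^{2\pi}\arg B(i\tau)\,d\tau-2\pi\sum_p(2\pi-\im v_p)=0 .
\]
Inserting the poles and the bounds for $\arg B$, we obtain in both cases
\begin{equation}\label{key}
\frac J{2\pi^2}-\vartheta-\frac12\le n\le\frac J{2\pi^2}-\vartheta .
\end{equation}

\subsection{The final estimates}

Let $\lambda=\cosh^2(\sigma/2)$ and $s(\sigma)=\ln(h\lambda^\alpha)=\ln h+2\alpha\ln\cosh(\sigma/2)$. A direct computation gives $|f(\lambda e^{2\pi i})-f(\lambda)|=d(s(\sigma))$, where
\[
d(s)=\frac{\sin(\alpha\pi)}{2\cosh(s/2)\sqrt{\sinh^2(s/2)+\cos^2(\alpha\pi)}} .
\]
For $\eps>0$ we define
\begin{gather*}
J_\pm(\eps)=\int_0^\infty\arccosh\max\Big\{1,\frac{d(s(\sigma))}\eps\pm1\Big\}\,d\sigma,\\
N_+(\eps)=\frac{J_+(\eps)}{2\pi^2}-\vartheta,\qquad N_-(\eps)=\frac{J_-(\eps)}{2\pi^2}-\vartheta-\frac12 .
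\end{gather*}

\begin{theorem}\label{T1}
For all $0<\alpha<1$, $h>0$, $n\ge0$ and $\eps>0$,
\[
N_-(E_n(h))\le n\le N_+(E_n(h)),\qquad N_+(\eps)-N_-(\eps)<\frac58+\frac3{4\alpha}.
\]
\end{theorem}

\begin{proof}
Since $r$ is single valued, $g(\lambda e^{2\pi i})=g(\lambda)+Y$, where $|Y|=d/E$ and $g(\lambda)\in[-1,1]$. Hence, on the upper side, $\cosh\ln|B|=\frac12(|g-1|+|g+1|)$ differs from $d/E$ by at most $1$. Thus $J_-(E)\le J\le J_+(E)$, and (\ref{key}) proves the first claim for $\alpha\ne1/2$. For the remaining case let $\alpha\uparrow1/2$ with $h^{1/\alpha}$ fixed. Then $f$ converges uniformly, so $E_n(h)$ converges, and $J_\pm$ converge by dominated convergence because $d(s)\le1/|\sinh s|$.

For the second claim let $D(y)=\arccosh(y+1)-\arccosh\max\{1,y-1\}$. This function is nonnegative and has its maximum $\arccosh3$ at $y=2$. The substitutions $y=\cosh w\mp1$ give
\[
\int_0^\infty D(y)\frac{dy}y=\int_0^\infty\frac{2w}{\sinh w}\,dw=\frac{\pi^2}2 .
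\]
We also have $\int_0^\infty(1-\tanh(x/2))\,dx=\ln4$ and $\ln4\cdot\arccosh3<\pi^2/4$. Finally, $s'(\sigma)=\alpha\tanh(\sigma/2)$, the function $d$ is even, and $-d'(s)/d(s)\ge\tanh(s/2)$ for $s>0$. Writing $1=\tanh+(1-\tanh)$ twice, we find
\[
J_+-J_-<\frac{\pi^2}4+\frac2\alpha\int_0^\infty D\Big(\frac{d(s)}\eps\Big)ds\le\frac{\pi^2}4+\frac2\alpha\Big(\frac{\pi^2}4+\frac{\pi^2}2\Big).\qedhere
\]
\end{proof}

\section{Error estimates for the operator}\label{S4}

\begin{theorem}\label{T2}
For all $0<\alpha<1$, $h>0$ and $\eps>0$,
\[
\lceil N_-(\eps)\rceil\le n(\eps,h)\le\lceil N_+(\eps)\rceil .
\]
In particular, for $n=\lceil N_+(\eps)\rceil$ the function (\ref{form}) satisfies $\|f_h(\mathcal L)-r(\mathcal L)\|\le\eps$. If the spectrum of $\mathcal L$ is all of $[1,+\infty)$, no rational method with fewer than $N_-(\eps)$ inversions achieves this.
\end{theorem}

\begin{proof}
The function $N_-$ is nonincreasing, and $N_+$ is strictly decreasing and greater than $-1$. Let $n=n(\eps,h)$. Then $n\ge N_-(E_n(h))\ge N_-(\eps)$. If $n\ge1$, then $n-1\le N_+(E_{n-1}(h))<N_+(\eps)$, and for $n=0$ the upper bound is trivial. The statements on $\mathcal L$ follow from the spectral theorem.
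\end{proof}

The integrals can be evaluated up to a bounded term. We write $x_+=\max\{x,0\}$.

\begin{corollary}\label{C1}
Fix $\alpha$ and let $H=\ln(4^\alpha/h)$. As $n\to\infty$, uniformly in $h>0$,
\[
E_n(h)=4\sin(\alpha\pi)\,e^{-\Lambda}\big(1+O(n^{-1/2})\big),
\]
where
\[
\Lambda=\begin{cases}\sqrt{4\pi^2\alpha n+2H_+^2}-H&\text{if }H\le\pi\sqrt{2\alpha n},\\ \pi\sqrt{2\alpha n}&\text{otherwise.}\end{cases}
\]
\end{corollary}

\begin{proof}
Put $\ell=\ln(4\sin(\alpha\pi)/E)$. The integral $\int_0^\infty(\ln(2d/E))_+\,d\sigma$ lies between $J_-(E)$ and $J_+(E)$. By Theorem \ref{T1} it equals $2\pi^2n+O(1)$. We have
\[
\ln(2d(s)/E)=\ell-|s|+\chi(s),\qquad s(\sigma)=\alpha\sigma-H+2\alpha\ln(1+e^{-\sigma}).
\]
Here $\chi$ depends only on $\alpha$, decays exponentially, and is bounded apart from a logarithmic singularity at $0$ when $\alpha=1/2$. Since $s'(\sigma)\ge\frac\alpha3\min\{\sigma,1\}$, the integral of $|\chi(s(\sigma))|$ is bounded uniformly in $h$. Therefore, uniformly in $h$,
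\[
T(\ell):=\int_{-H}^\infty(\ell-|s|)_+\,ds=2\pi^2\alpha n+O(1).
\]
Now $T(\ell)=\frac12(\ell+H)^2-H_+^2$ for $\ell\ge|H|$, $T(\ell)=\ell^2$ for $0\le\ell\le H$, and $T(\ell)=0$ otherwise. Hence $T(\Lambda)=2\pi^2\alpha n$, and $(\sqrt{2T})'\ge1$ wherever $T>0$. It follows that $\ell-\Lambda=O(n^{-1/2})$.
\end{proof}

The resulting procedure is the method of \cite{HLMM} with a certified choice of the degree.

\begin{algorithm}
Input $\alpha,h,\eps,\mathcal L$.
\begin{itemize}
\item[] Set $n=\lceil N_+(\eps)\rceil$.
\item[] Compute the best scalar approximation (\ref{form}), for instance as in \cite{HLMM}.
\item[] Return $EI+\sum_{j=1}^nw_j(\mathcal L+t_jI)^{-1}$.
\end{itemize}
\end{algorithm}

\section{An exact approach for the square root}\label{S5}

In this section $\alpha=1/2$. We replace $\log B$ by an incomplete elliptic integral whose relevant boundary values are known exactly. The use of such integrals in equioscillation problems goes back to Zolotarev (see \cite{Ak}). Here the modulus varies with the point.

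Let $K(k)=\int_0^{\pi/2}(1-k^2\sin^2\theta)^{-1/2}d\theta$ for $k^2\notin[1,+\infty)$. For real $k\ne0$ and $s>0$ let
\[
K'(k)=\int_0^\infty\frac{dt}{\sqrt{(1+t^2)(1+k^2t^2)}},\qquad M(s)=\frac{K(i/s)}s=\int_0^{\pi/2}\frac{d\theta}{\sqrt{s^2+\sin^2\theta}} .
\]
For $|k|<1$, $K'$ is the usual complementary integral. We shall use $K'(1/k)=|k|K'(k)$ and the reciprocal modulus formula \cite[\S19.7]{DLMF}
\begin{equation}\label{recip}
K(k\pm i0)=K(1/k)/k\pm iK'(k),\qquad k>1 .
\end{equation}

\subsection{An elliptic integral of the error}

In the variable $x=h\sqrt z$, the function $g$ is rational of degree $2n+1$. It takes every value in $(-1,1)$ exactly $2n+1$ times on $[h,+\infty]$, so it omits $[-1,1]$ elsewhere. Thus (\ref{B}) defines $B(x)$ on $\mathbb C\setminus[h,+\infty)$. Put $\tilde B(x)=B(-x)$. Since $r$ is even in $x$,
\begin{equation}\label{odd}
\frac12(B-\tilde B)\Big(1-\frac1{B\tilde B}\Big)=g(x)-g(-x)=\frac2k,\qquad k=k(x):=E\Big(x-\frac1x\Big).
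\end{equation}
Let $Q$ be the open first quadrant, where $\im k>0$. Let $x_-<1<x_+$ be the positive points at which $k=-1$ and $k=1$.

On the imaginary axis the poles of $B$ and $\tilde B$ cancel in $B/\tilde B$. So this quotient is continuous and nonzero on $\overline Q\cup\{\infty\}$, except for a simple zero at $x=1$, the pole of $\tilde B$. Define $\beta$ on $\overline Q\setminus\{1\}$ by
\[
e^{2i\beta}=B/\tilde B,\qquad\beta(0)=0 .
\]
Its real part is bounded. Along the positive axis, $\arg(B/\tilde B)$ loses $\pi$ at $x=1$ and a further $(2n+1)\pi$ on $[h,+\infty)$. Hence
\begin{equation}\label{binf}
\beta(\infty)=-(n+1)\pi .
\end{equation}
From (\ref{odd}) and $\sin^2\beta=-(B-\tilde B)^2/(4B\tilde B)$ we get
\begin{equation}\label{dom}
1-k^2\sin^2\beta=\Big(\frac{B\tilde B+1}{B\tilde B-1}\Big)^2\notin(-\infty,0],
\end{equation}
because $|B\tilde B|>1$. For $x\ge h$ we have $|B|=1$ and $\tilde B$ is real, so $|B-\tilde B|=|B\tilde B-1|$. This gives
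\begin{equation}\label{circle}
|\sin\beta|^2=1/|k|,\qquad\im\beta>0\qquad(x\ge h,\ x\neq1).
\end{equation}

For $\im k>0$, and also for real $k$ with $0<|k|<1$, consider the set of $\varphi\in\mathbb C$ with $1-k^2\sin^2\varphi\notin(-\infty,0]$. It is the plane minus a periodic family of disjoint curves going to infinity, so it is simply connected, and it contains $\mathbb R$. Integrating in this set with the principal root, and using (\ref{dom}), we obtain a holomorphic function on $Q$,
\[
F(x)=\int_0^{\beta(x)}\frac{d\varphi}{\sqrt{1-k(x)^2\sin^2\varphi}} .
\]
If $j$ is an integer with $|\re\beta-j\pi|\le\pi/2$, then
\begin{equation}\label{split}
F=2jK(k)+\int_0^{\sin(\beta-j\pi)}\frac{dt}{\sqrt{1-t^2}\sqrt{1-k^2t^2}} .
\end{equation}
The path is straight, and a limit is understood when $|\re\beta-j\pi|=\pi/2$.

\subsection{Boundary values}

On the imaginary axis $|B/\tilde B|=1$. There $\beta$ is real and $k$ is imaginary, so $F$ is real. On the positive axis there are three cases.

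(a) Let $0<x<\min\{1,h\}$. Then $k<0$ and $g(-x)>g(x)>1$. So $\beta$ lies on the positive imaginary axis, and $\re F=0$.

(b) Let $1<x<h$. Then $g(x)>1$. Also $g(-x)<-1$, since $g(-x)$ omits $[-1,1]$ and tends to $-\infty$ as $x\downarrow1$. Hence $0<k<1$ by (\ref{odd}), which shows that $x_+\ge h$ for every $h$. Here $\re\beta=-\pi/2$. We integrate from $0$ to $-\pi/2$ and then vertically, where the radicand is positive by (\ref{dom}). This gives $\re F=-K(k)$.

(c) Let $x>h$. By (\ref{circle}), the endpoint in (\ref{split}) lies on the half circle $t=|k|^{-1/2}e^{i\theta}$, $0\le\theta\le\pi$. On it
\[
(1-t^2)(1-k^2t^2)=-t^2(1+k^2-2|k|\cos2\theta),
\]
so the differential in (\ref{split}) is real along the half circle. The integral up to $i|k|^{-1/2}$ equals $\frac i2K'(k)$, by the symmetry $t\mapsto1/(|k|t)$ in the definition of $K'$. Therefore
\[
\im F=\tfrac12K'(k)+2j\im K(k+i0).
\]
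The last term vanishes if $|k|<1$. On an interval where $|k|>1$ we have $|\sin\beta|<1$, so $\re\beta$ avoids the odd multiples of $\pi/2$ and $j$ is constant. On $(h,x_-)$, if this is not empty, $j=0$ by (a). On $(x_+,\infty)$, $j=-(n+1)$ by (\ref{binf}).

Next let $G=\frac12(K(k)+K(1/k)/k)$, which is holomorphic in $Q$. By (\ref{recip}), its boundary values satisfy
\begin{gather*}
G=-\tfrac i2K'(k)\quad(k<0),\qquad G=K(k)-\tfrac i2K'(k)\quad(0<k<1),\\
\im G=\tfrac12K'(k)\quad(k>1),\qquad\im G=-\tfrac12M(s)\quad(k=is).
\end{gather*}
Thus $\Phi=F+G$ is purely imaginary on $(0,h)$ and real on $(h,x_+)$, while
\[
\im\Phi(x)=-(2n+1)K'(k)\quad(x>x_+),\qquad\im\Phi(it)=-\tfrac12M\big(E(t+t^{-1})\big).
\]

The function $\Phi$ is continuous on $\overline Q\setminus\{0,1,x_\pm\}$. By (\ref{split}) and the boundedness of $j$,
\[
|\Phi|\le C\int_0^\infty\big|(1-t^2)(1-|k|^2t^2)\big|^{-1/2}dt .
\]
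This majorant has logarithmic singularities at $|k|=0$ and $|k|=1$, and it tends to $0$ as $|k|\to\infty$. So we may apply Cauchy's theorem to $\Phi(x)(x^2-h^2)^{-1/2}dx$ on $Q$: the small arcs around $0,1,h,x_\pm$ and the large arc contribute nothing in the limit. The form is real on $(0,x_+)$. Taking imaginary parts, we obtain
\begin{equation}\label{period}
(4n+2)\,\mathcal A(E)=\mathcal I(E),
\end{equation}
where, for $0<\eps<1/h$,
\[
\mathcal I(\eps)=\int_0^\infty\frac{M(\eps(t+t^{-1}))}{\sqrt{t^2+h^2}}\,dt,\qquad
\mathcal A(\eps)=\int_1^\infty\frac{K'(k)\,dk}{\sqrt{k^2+4\eps^2}\,\sqrt{1-h^2/x^2}},
\]
and $x=(k+\sqrt{k^2+4\eps^2})/(2\eps)$ in the second integral.

\subsection{The final formulas}

\begin{theorem}\label{T3}
Let $\alpha=1/2$ and $h>0$. The function
\[
N(\eps)=\frac{\mathcal I(\eps)}{4\mathcal A(\eps)}-\frac12
\]
is strictly decreasing on $(0,1/h)$. For each $n\ge0$, $E_n(h)$ is the unique solution of $N(\eps)=n$. Consequently
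\[
n(\eps,h)=\lceil N(\eps)\rceil\qquad\text{for }0<\eps\le E_0(h)=\frac1{2(1+h)} .
\]
\end{theorem}

\begin{proof}
In view of (\ref{period}), only the monotonicity remains. Since $t+t^{-1}\ge2$, the quotient $(1+4\eps^2)/(\sin^2\theta+\eps^2(t+t^{-1})^2)$ is nonincreasing in $\eps$, and strictly decreasing for $t\ne1$. So $\sqrt{1+4\eps^2}\,\mathcal I(\eps)$ is strictly decreasing. For $k\ge1$, both $(1+4\eps^2)/(k^2+4\eps^2)$ and $1/x$ are nondecreasing in $\eps$. So $\sqrt{1+4\eps^2}\,\mathcal A(\eps)$ is nondecreasing.
\end{proof}

\begin{corollary}\label{C2}
Let $\alpha=1/2$, $n\ge0$, and let $\kappa\in(0,1)$ satisfy $K'(\kappa)/K(\kappa)=\sqrt{4n+2}$. Then $\sup_{h>0}E_n(h)=\kappa/(1-\kappa^2)$. Equivalently, (\ref{product}) holds.
\end{corollary}

\begin{proof}
By scaling, $E_n(h)$ is the best error for $f_1$ on $[h^2,+\infty]$. So it tends to its supremum as $h\to0$. Write this supremum as $b/2$, with $b=2\kappa/(1-\kappa^2)$ and $0<\kappa<1$. Let $\mathcal C(b)=\int_0^{\pi/2}K(ib\sin\theta)\,d\theta$. By dominated convergence, as $h\to0$,
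\[
\mathcal I(E)\to2\int_b^\infty\frac{M(s)\,ds}{\sqrt{s^2-b^2}}=\frac2b\,\mathcal C\Big(\frac1b\Big),\qquad
\mathcal A(E)\to\int_0^1\frac{K'(t)\,dt}{\sqrt{1+b^2t^2}} .
\]
With $a_j=4^{-j}\binom{2j}j$, we use the classical identities (see \cite{BB,DLMF})
\begin{gather*}
\int_0^1t^{2j}K'(t)\,dt=\frac{\pi^2}4a_j^2,\qquad K(k)^2=\frac{\pi^2}4\sum_{j\ge0}a_j^3\big(4k^2(1-k^2)\big)^j\quad(|k|\text{ small}),\\
K\Big(\frac{i\kappa}{\sqrt{1-\kappa^2}}\Big)=\sqrt{1-\kappa^2}\,K(\kappa),\qquad K\Big(\frac{1-\kappa}{1+\kappa}\Big)=\frac{1+\kappa}2K'(\kappa).
\end{gather*}
For small $b$, both $\int_0^1K'(t)(1+b^2t^2)^{-1/2}dt$ and $\mathcal C(b)$ equal $\frac{\pi^2}4\sum_ja_j^3(-b^2)^j=(1-\kappa^2)K(\kappa)^2$. By analyticity both equal $(1-\kappa^2)K(\kappa)^2$ for all $b>0$. Replacing $b$ by $1/b$ replaces $\kappa$ by $(1-\kappa)/(1+\kappa)$, so $\frac2b\mathcal C(1/b)=(1-\kappa^2)K'(\kappa)^2$. Now (\ref{period}) becomes $K'(\kappa)^2=(4n+2)K(\kappa)^2$. Jacobi's products for $\kappa$ and $\sqrt{1-\kappa^2}$ in the nome $e^{-\pi K'/K}$ give (\ref{product}).
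\end{proof}

For $n=0,1,2$ the supremum equals $\frac12$, $\frac12(3-2\sqrt2)$ and $\frac12(9-4\sqrt5)$.

\section{An approach with common shifts}\label{S6}

We return to general $\alpha$. Let $m(\eps,h_0)$ be the least $m$ for which there is one denominator $q\in\Pi_m$, without zeros in $[1,+\infty)$, such that
\[
\min_{p\in\Pi_m}\ \sup_{\lambda\ge1}\Big|f_h(\lambda)-\frac{p(\lambda)}{q(\lambda)}\Big|\le\eps\qquad\text{for all }h\ge h_0 .
\]

\begin{theorem}\label{T4}
Fix $0<\alpha<1$ and $\gamma\ge0$. As $\eps\to0$,
\[
m(\eps,\eps^\gamma)\sim\frac{1+2\gamma\max\{1,2\alpha\}}{4\pi^2\alpha}\,\ln^2\frac1\eps .
\]
The upper bound is attained with real positive shifts.
\end{theorem}

In the proof $L=\ln(1/\eps)$. The notation $X\lesssim\eps^a$ means $X\le\eps^{a-o(1)}$ uniformly in $h\ge\eps^\gamma$, and $c,C$ are positive constants independent of $\eps$ and $h$. Let
\[
\nu(y)=\max\{1,2\alpha\}\quad(0<y\le\gamma),\qquad\nu(y)=1+\gamma-y\quad(\gamma<y<1+\gamma).
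\]
We have to show that $m(\eps,\eps^\gamma)\sim\frac{L^2}{2\pi^2\alpha}\int_0^{1+\gamma}\nu(y)\,dy$.

\subsection{A filtered quadrature rule}

We start from the logarithmic variable of the sinc rule \cite{BP}, use a different mesh on each part of the axis, and filter the density before sampling it. With $\varrho(u)=\rho_h(e^u)$ and $\phi(s)=(1+e^s)^{-1}$, formula (\ref{kato}) reads $f_h(e^s)=(\phi*\varrho)(s)$. We need it for $s\ge0$.

Fix $\eta>0$ and a partition $-\eta=y_0<\dots<y_P=1+\gamma+\eta$ of mesh at most $\eta$. Let $U_j=(L/\alpha)[y_{j-1},y_j]$, and let $U_0$, $U_{P+1}$ be the remaining left and right half lines. Put
\[
\chi_j=\mathbf 1_{U_j}*\pi^{-1/2}e^{-u^2},\qquad\varrho_j=\chi_j\varrho,\qquad\text{so that }\varrho=\sum_j\varrho_j .
\]
The functions $\chi_j$ are entire, and $|\chi_j(u+iv)|\le e^{v^2-\dist(u,U_j)^2}$. The poles of $\varrho$ have real part $-\alpha^{-1}\ln h\le\gamma L/\alpha$ and imaginary part at least $\pi/\alpha-\pi$ in modulus. At a fixed distance from them, $|\varrho(u+iv)|\le Ce^{-(\alpha u-\gamma L)_+}$.

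\emph{The outer pieces.} The mass of $\varrho_{P+1}$ is $\lesssim\eps^{1+\eta}$, and the mass of $\varrho_0$ on $u>0$ is $O(e^{-cL^2})$. We discard both. For $t=e^u\le1$ we have
\[
\frac t{\lambda+t}=\sum_{i\ge0}\frac{t(1-t)^i}{(\lambda+1)^{i+1}} .
\]
So the rest of $\phi*\varrho_0$ is approximated within $\eps^2$ by the shift $1$, repeated $O(L)$ times.

\emph{The inner pieces.} Let $1\le j\le P$ and $a=(y_{j-1}-\gamma)_+$. If $a=0$, set $\nu_j=\max\{1,2\alpha\}+\eta$ and choose $0<b<\min\{\pi,\pi/\alpha-\pi\}$ with $\nu_j(\pi+b)>2\pi$. If $a>0$, set $\nu_j=1-a+2\eta$ and $b=\pi$. In both cases
\begin{equation}\label{margin}
a':=a+\nu_j\frac{\pi+b}{2\pi}>1 .
\end{equation}
The Fourier transform $\hat\varrho_j(\xi)=\int\varrho_j(u)e^{-i\xi u}du$ satisfies
\begin{equation}\label{fourier}
|\hat\varrho_j(\xi)|\le CL\,\eps^ae^{-b|\xi|}+Ce^{-cL^2}.
\end{equation}
For $a=0$ this follows by moving the path to $\im u=-b\operatorname{sign}\xi$. For $a>0$ we move only the part to the right of $(\gamma+a/2)L/\alpha$, where there are no poles. The unmoved part and the vertical connection give the last term.

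Let $\Xi=\nu_jL/(2\pi)$ and $\delta=\pi/\Xi$, and define
\[
\Gamma(u)=\frac{\sin\Xi u}{\pi u}\,e^{-u^2/4},\qquad\psi=\Gamma*\varrho_j .
\]
We approximate $(\phi*\varrho_j)(\ln\lambda)$ by
\begin{equation}\label{rule}
\delta\sum_{l\in\mathbb Z}\psi(l\delta)\,\frac{e^{l\delta}}{\lambda+e^{l\delta}} .
\end{equation}
The weights depend on $h$, but the shifts $e^{l\delta}$ do not.

Let $\Delta(s)$ be the error of (\ref{rule}) at $\lambda=e^s$. The Fourier transform of $-\phi'$ is $W(\xi)=\pi\xi/\sinh(\pi\xi)$. Poisson's summation formula for the Schwartz function $\psi$ gives
\[
|\Delta'(s)|\le\frac1{2\pi}\int_{\mathbb R}|\hat\varrho_j(\xi)|\Big[(1-\hat\Gamma(\xi))W(\xi)+\hat\Gamma(\xi)\sum_{l\ne0}W(\xi+2l\Xi)\Big]d\xi .
\]
Here $\hat\Gamma=\mathbf 1_{[-\Xi,\Xi]}*\pi^{-1/2}e^{-\xi^2}$, so
\[
0\le\hat\Gamma(\xi)\le e^{-(|\xi|-\Xi)_+^2},\qquad0\le1-\hat\Gamma(\xi)\le e^{-(\Xi-|\xi|)_+^2}.
\]
The sum over $l\neq0$ is at most $CLe^{-\pi(2\Xi-|\xi|)}$. Hence the bracket is at most
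\[
C(L+|\xi|)\exp\big(-\pi\Xi-\pi\big||\xi|-\Xi\big|\big).
\]
Since $b\le\pi$, (\ref{fourier}) yields $|\Delta'|\le CL^3\eps^ae^{-(\pi+b)\Xi}\lesssim\eps^{a'}$.

Both $|\psi(u)|$ and $\varrho_j(u)$ are at most $CLe^{-c\dist(u,U_j)^2}$. As $\phi(s-u)\le e^{u-s}$, we get $|\Delta(s)|\le e^{CL-s}$. Integrating $\Delta'$ over an interval of length $O(L)$ then gives $|\Delta|\lesssim\eps^{a'}$ on $s\ge0$. The same decay allows us to drop the terms of (\ref{rule}) with $\dist(l\delta,U_j)>L^{3/4}$, at a cost $O(e^{-cL^{3/2}})$.

By (\ref{margin}), the total error is below $\eps$ when $\eps$ is small. The number of shifts is
\[
O(L)+\sum_{j=1}^P\frac{\nu_jL}{2\pi^2}\big(|U_j|+2L^{3/4}\big)=\frac{L^2}{2\pi^2\alpha}\Big(\int_0^{1+\gamma}\nu(y)\,dy+O(\eta)+o(1)\Big).
\]
Since $\eta$ is arbitrary, the upper bound in Theorem \ref{T4} follows.

\subsection{The lower bound}

We use the fact, familiar from Loewner matrices, that divided differences of a rational function keep its denominator.

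Fix finitely many disjoint closed intervals $V\subset(0,\gamma)\cup(\gamma,1+\gamma)$, and numbers $0<\nu_V<\min_V\nu$. In each interval $(L/\alpha)V$ place points $\ln x_j$ with spacing $2\pi^2/(\nu_VL)$. Their total number is
\[
m'=\frac{L^2}{2\pi^2\alpha}\sum_V\nu_V|V|+O(1).
\]
The sum can be made arbitrarily close to $\int\nu$. So it suffices to show that $m=m(\eps,\eps^\gamma)$ satisfies $m+1\ge m'$ for small $\eps$.

Suppose not, and let $q$ be the common denominator. The space $\Pi_m/q$ has dimension $m+1$, so there are complex numbers $a_j$ and an index $i$ with
\begin{equation}\label{annih}
\max_j|a_j|=|a_i|=1,\qquad\sum_ja_j\tilde r(x_j)=0\quad\text{for all }\tilde r\in\Pi_m/q .
\end{equation}
In particular $\sum_ja_j=0$. Let $y=\alpha\ln x_i/L\in V$, let $\delta=2\pi^2/(\nu_VL)$, and put
\[
R(t)=\sum_j\frac{a_jx_j}{x_j+t},\qquad S(h)=\sum_ja_jf_h(x_j)=\sum_j\frac{a_jx_j^{-\alpha}}{x_j^{-\alpha}+h}.
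\]

We first show that $R$ and $S$ cannot be too small. The function
\[
Z(z)=R(-z)\,e^{-\log^2(z/x_i)}\prod_j\frac{\sqrt z-\sqrt{x_j}}{\sqrt z+\sqrt{x_j}}
\]
is bounded and holomorphic in $\Omega$. At $z=-x_ie^u$ its modulus is $e^{\pi^2-u^2}|R(x_ie^u)|$. Moreover
\[
|Z(x_i)|=\frac14\prod_{j\ne i}\tanh\frac{|\ln(x_j/x_i)|}4\ge c\,e^{-\pi^2/\delta},
\]
because $\int_0^\infty\ln\coth(s/4)\,ds=\pi^2/2$ and the other intervals are at distance at least $cL$. Now $|Z(x_i)|^2$ is at most the Poisson integral of $|Z|^2$, whose kernel is bounded in the variable $u$. The part $|u|>L^{3/4}$ of that integral is $O(e^{-cL^{3/2}})$. The same argument applies to $S$, for which the spacing is $\alpha\delta$. Thus
\begin{equation}\label{notsmall}
\int_{|u|\le L^{3/4}}|R(x_ie^u)|^2du\ge c\,\eps^{\nu_V},\qquad
\int_{|u|\le L^{3/4}}|S(x_i^{-\alpha}e^u)|^2du\ge c\,\eps^{\nu_V/\alpha}.
\end{equation}

\emph{First case: $\alpha>1/2$ and $y<\gamma$.} By (\ref{annih}), $|S(h)|\le m'\eps$ for all $h\ge\eps^\gamma$. For small $\eps$ this covers the range of the second integral in (\ref{notsmall}), which is therefore $\lesssim\eps^2$. This contradicts $\nu_V<2\alpha$.

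\emph{Second case: $\alpha\le1/2$ or $y>\gamma$.} Now $\nu(y)=1-(y-\gamma)_+$. Take $h=\max\{\eps^\gamma,x_i^{-\alpha}\}$ and define
\[
\Theta(z)=\sum_ja_jx_j\frac{f_h(x_j)-f_h(z)}{x_j-z}=-\int_0^\infty\frac{R(t)\rho_h(t)}{z+t}\,dt .
\]
For $\re z>0$ we have $|\Theta(z)|\le m'$. Let $\tilde r\in\Pi_m/q$ approximate $f_h$ within $\eps$. For $z\ge1$ the function $x\mapsto x(\tilde r(x)-\tilde r(z))/(x-z)$ belongs to $\Pi_m/q$. Hence (\ref{annih}) gives
\[
|\Theta(z)|\le2\eps\sum_j\frac{x_j}{|x_j-z|}.
\]
So $|\Theta|\lesssim\eps$ on each segment $x_j[1+L^{-2},1+2L^{-2}]$. In the disc $|z-x_j|<x_j$ slit along this segment, the harmonic measure of the segment at $x_j$ is independent of $j$ and tends to $1$ as $L\to\infty$. By the two-constants theorem, $|\Theta(x_j)|\lesssim\eps$ for all $j$.

Since $\sum_ja_j=0$, we have $\sum_j\bar a_j\,t/(x_j+t)=-\overline{R(t)}$. Therefore
\[
\int_0^\infty|R(t)|^2\rho_h(t)\frac{dt}t=\sum_j\bar a_j\Theta(x_j)\lesssim\eps .
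\]
For $|u|\le L^{3/4}$, formula (\ref{kato}) gives $\rho_h(x_ie^u)\ge\eps^{(y-\gamma)_++o(1)}$. So the first integral in (\ref{notsmall}) is $\lesssim\eps^{\nu(y)}$. This contradicts $\nu_V<\min_V\nu$ and completes the proof of Theorem \ref{T4}. \qed

\medskip
For fixed $h_0>0$, any $\gamma>0$ and small $\eps$, we have $n(\eps,h_0)\le m(\eps,h_0)\le m(\eps,\eps^\gamma)$. Corollary \ref{C1} and Theorem \ref{T4} then give $m(\eps,h_0)\sim n(\eps,h_0)$. To leading order, serving all steps $h\ge h_0$ with one set of shifts costs no more than serving $h_0$ alone.

\section{Conclusions}

For rational methods and self-adjoint operators with spectrum in $[1,+\infty)$, the number of inversions needed for $(I+h\mathcal L^\alpha)^{-1}$ is now known for every step and tolerance. It is known exactly when $\alpha=1/2$, and otherwise up to an additive constant that depends only on $\alpha$. The optimal shifts and weights are positive, but we have not given them in closed form, and they must be computed by a scalar minimax algorithm. The rule of Section \ref{S6} has explicit shifts that do not depend on the step. For that rule we have proved optimality of the leading term only.

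\end{document}
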